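\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Fact}[Theorem]{Fact}
\newtheorem{Example}[Theorem]{Example}
\newenvironment{Proof}{\par\noindent{\sc Proof.}}{\hfill$\Box$\par\medskip}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ovr}[1]{\overline{#1}}

\title{Paradox, resolution and explosion in random theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resolution without weakening confines an inconsistency to a canonical set of paradoxical atoms, those with both literals provable. We determine the size of this set in two random models. For the theory of a random digraph on $n$ vertices, with edge probability $c/n$ and loops allowed, there is a threshold $c_0\approx0.6925$. For $c\le c_0$, the number of paradoxical atoms has an explicit finite limit law. For $c>c_0$, it is asymptotically either bounded or close to $\beta(c)n$, for an explicit $\beta(c)>0$. The second case has probability bounded away from zero, and we compute its limit when $c\le e$. For random $k$-CNF with $k\ge3$, at any fixed density above the unsatisfiability threshold, all but $o(n)$ of the atoms surviving pure literal elimination are paradoxical. This determines the lean kernel of such a formula up to $o(n)$ clauses.
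\end{abstract}

\section{Introduction}

The point of a paraconsistent logic is that a contradiction should damage only a part of a theory. Rejecting \emph{Ex Falso} secures this in selected examples, but leaves open how large the damaged part usually is. The logic of Walicki and Dyrkolbotn \cite{WD} gives this question an exact form. Following \cite{Cook,BGW}, they present theories as digraphs, called discourses, and they reason by resolution without weakening. They show that all models of a discourse withhold truth values from the same atoms, namely those $x$ for which both $x$ and $\neg x$ are provable. We call these atoms \emph{paradoxical}. The others form the maximal consistent subdiscourse.

The main contribution of this paper is a phase transition for the number of paradoxical atoms. Let each of $n$ statements negate each statement, possibly itself, independently with probability $c/n$, for a fixed $c>0$. Let $c_0\approx0.6925$ solve $c(1+W(c))=1$, where $W$ is the inverse of $w\mapsto we^w$. Up to and including $c_0$, paradox is contained: the number of paradoxical atoms converges in distribution. Above $c_0$, it either stays bounded or explodes to $(\beta(c)+o(1))n$, where $\beta(c)$ is the root of an explicit equation. Explosion has probability bounded away from zero for every $c>c_0$. We find the limit of this probability for $c\le e$, and give a lower bound for $c>e$.

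Paradoxical atoms make sense for any set of clauses. They are then the atoms of its \emph{lean kernel}, the set of clauses usable in some resolution refutation \cite{Kull}. For an unsatisfiable random $k$-CNF with $k\ge3$, two bounds on their number are available. The sparsity argument of Chv\'atal and Szemer\'edi \cite{CS} gives a small linear lower bound; see \cite{IBP} for the related notion of spine. An upper bound is the size of the core left by pure literal elimination, studied in \cite{BFU,Molloy}. Our second result is that the upper bound is asymptotically exact, for every $k\ge3$ and every fixed density above the threshold. The proof does not need the value of the threshold. For $k=3$, more than $98\%$ of the atoms are then paradoxical.

The earlier work on kernels of random digraphs known to us concerns classical models. It establishes their existence in dense digraphs \cite{Vega,Tom}, counts unicyclic digraphs having them \cite{BLR}, and finds their expected number at the densities considered here \cite{WWM}. The location of contradictions has been studied closely for random 2-CNF \cite{BBCKW,Dovgal}, where provability is reachability in a graph. No such description is available in our two models, and we do not construct any derivations. For digraphs, we use instead the uniqueness of the paradoxical set, which allows us to compare random discourses of different sizes. For clauses, we use the paradoxical atoms to simulate additional unit clauses.

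Section \ref{bac} recalls the logic and describes its paradoxical atoms by partial assignments. Section \ref{rand} introduces random discourses and the comparison inequality. Section \ref{main} proves the phase transition, Theorem \ref{thm:main}, and Section \ref{cnf} the result on random clauses, Theorem \ref{thm:cnf}. Section \ref{rem} relates $c_0$ to the thresholds for reference and relevance.

\section{Paradoxical atoms}\label{bac}

A clause is a finite set of literals, and $\ovr\ell$ is the complement of the literal $\ell$. A clausal theory $\Gamma$ is a set of clauses over a given finite set of atoms. As in \cite{WD}, $\Gamma\vdash C$ means that $C$ is derivable from $\Gamma$ and the axioms $\{x,\ovr x\}$ by resolution, which passes from $C\cup\{x\}$ and $D\cup\{\ovr x\}$ to $C\cup D$. There is no weakening. The set of paradoxical atoms is
\[
\Gamma^\bot=\{x\mid \Gamma\vdash x\text{ and }\Gamma\vdash\ovr x\}.
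\]

An \emph{autarky} of $\Gamma$ \cite{MS} is a partial truth assignment under which every clause of $\Gamma$ having a false literal also has a true one. Equivalently, it satisfies every clause in which it assigns an atom. The next fact is a form of Kullmann's duality between autarkies and resolution \cite{Kull}. Its last point, for discourses, is the uniqueness result of \cite[Sections 3--4]{WD}. We include a proof since it is short.

\begin{Fact}\label{aut}
For every clausal theory $\Gamma$:
\begin{enumerate}
\item If $\alpha,\alpha'$ are autarkies, so is the extension of $\alpha$ by the values of $\alpha'$ on the atoms which $\alpha$ leaves unassigned.
\item $\Gamma\vdash\ell$ if and only if no autarky makes the literal $\ell$ false.
\item No autarky assigns an atom of $\Gamma^\bot$, and some autarky assigns all other atoms.
\end{enumerate}
\end{Fact}
\begin{Proof}
1. A clause in which $\alpha$ assigns an atom is satisfied by $\alpha$. On any other clause the extension agrees with $\alpha'$.

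2. Under a fixed partial assignment, the property ``if some literal is false, then some literal is true'' holds for the axioms and is preserved by resolution. So no autarky makes a provable literal false.

Conversely, let $\Gamma\not\vdash\ell$. Choose a maximal set $S\ni\ell$ of literals having no nonempty provable subset. By the axioms, $S$ contains no complementary pair, so we can make exactly its members false. Suppose that $C\in\Gamma$ has a false literal and no true one. For each $x\in C\setminus S$ we have $\ovr x\notin S$, so maximality gives a provable clause $S_x\cup\{\ovr x\}$ with $S_x\subseteq S$. Resolving $C$ with these clauses in turn yields a subset of $S$ containing $C\cap S\neq\emptyset$, a contradiction.

3. By 2, an atom is outside $\Gamma^\bot$ exactly when some autarky assigns it. Combine these autarkies using 1.
\end{Proof}

The lean kernel of $\Gamma$ consists of the clauses in which no autarky assigns an atom, that is, of those with all atoms in $\Gamma^\bot$.

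Let $G$ be a finite digraph, with loops allowed. We write $A(x)$ for the set of out-neighbours of $x$, and $G[X]$ for the subgraph induced by $X$. The \emph{discourse} of $G$ consists of the formulae
\[
x\leftrightarrow\bigwedge_{y\in A(x)}\neg y .
\]
Its clauses are $\{x\}\cup A(x)$ for each vertex $x$, and $\{\ovr x,\ovr y\}$ for each edge $x\to y$. Its classical models correspond to the \emph{kernels} of $G$, the sets $K$ such that $x\in K$ if and only if $A(x)\cap K=\emptyset$. We write $G^\bot$ for the paradoxical atoms of these clauses, and call $G$ \emph{totally paradoxical} if every vertex belongs to $G^\bot$.

\begin{Fact}\label{dec}
Let $B,X$ partition the vertices of $G$. Then $G^\bot=B$ if and only if
\begin{enumerate}
\item[(a)] there is no edge from $B$ to $X$,
\item[(b)] $G[X]$ has a kernel with no edge to $B$, and
\item[(c)] $G[B]$ is totally paradoxical.
\end{enumerate}
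\end{Fact}
\begin{Proof}
Consider an autarky with domain $X$, true atoms $T$ and false atoms $F$. By the negative clauses, all in- and out-neighbours of $T$ lie in $F$. By the positive clauses, every vertex of $F$ has an edge to $T$. A vertex of $B$ with an edge to $F$ would likewise need an edge to $T$, which is impossible. So (a) and (b) hold. Conversely, given (a) and (b), making the kernel true and the rest of $X$ false satisfies every clause meeting $X$.

Thus (a) and (b) say that $X$ is the domain of an autarky $\alpha$. The clauses not meeting $X$ are then exactly those of $G[B]$. Every autarky of $G$ restricts to one of $G[B]$, and every autarky of $G[B]$ combines with $\alpha$ to one of $G$. The claim follows from Fact \ref{aut}.3.
\end{Proof}

\begin{Example}
The path $f\to y\to s$ with a loop at $f$, discussed in \cite{WD}, is totally paradoxical. Removing the loop makes it consistent, and so does adding the edge $f\to s$. Hence $G^\bot$ is not monotone in the edges of $G$, although $\Gamma^\bot$ is monotone in the clauses of $\Gamma$.
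\end{Example}

\section{Random discourses}\label{rand}

Fix $c>0$ and put
\[
p=c/n,\qquad q=1-p=e^{-\gamma},
\]
so that $\gamma n\to c$. Let $G_m$ be the digraph on $m$ vertices in which each of the $m^2$ possible edges is present independently with probability $p$. Our object is $G=G_n$, but we shall vary $m$ while keeping $p$. Limits are taken as $n\to\infty$, and \emph{whp} means with probability tending to 1.

Let $L_N$ be the probability that $G_N$ is totally paradoxical. For a fixed partition of $G_{N+m}$ with $|B|=N$ and $|X|=m$, let $\pi(m,N)$ be the probability of condition (b) of Fact \ref{dec}. Put
\[
R(m,N)=\binom{N+m}{N}q^{Nm}\pi(m,N).
\]

\begin{Lemma}\label{comp}
For all $m,N\ge0$, we have $\PP(|G_{N+m}^\bot|=N)=L_NR(m,N)$. Hence, for all $m\ge0$ and $N\le n$,
\begin{equation}\label{eq:comp}
\PP(|G^\bot|=N)\le\frac{R(n-N,N)}{R(m,N)}.
\end{equation}
\end{Lemma}
\begin{Proof}
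The three conditions of Fact \ref{dec} depend on disjoint sets of possible edges, so they are independent. They hold for exactly one $B$, which gives the identity. In particular $L_N\le1/R(m,N)$ for every $m$.
\end{Proof}

The probability $L_N$, which is hard to estimate directly, has disappeared from \eqref{eq:comp}. A similar device is used to study connectedness of random graphs through their components \cite{OC,CMS}.

To estimate $\pi$ we need some information about kernels. The expected number of kernels of size $k$ in $G_m$ is
\[
b(m,k)=\binom mkq^{k^2}(1-q^k)^{m-k},
\]
and therefore
\begin{equation}\label{eq:first}
\pi(m,N)\le\sum_kb(m,k)q^{kN}.
\end{equation}

\begin{Fact}\label{size}
We have $\sum_kb(m,k)\le1$. For all $s,\eta>0$ there is $\delta>0$ such that, for large $n$ and $|\gamma m-s|\le\delta$, the terms with $|\gamma k-W(s)|>\eta$ sum to at most $e^{-\delta n}$.
\end{Fact}
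\begin{Proof}
Take $m$ independent uniform points of $[0,1]$, and let $H(k)$ count those below $q^k$. Then $b(m,k)=\PP(H(k)=k)$. These events are disjoint because $H$ is nonincreasing. For the same reason, the terms with $k\le j$ sum to at most $\PP(H(j)\le j)$, and those with $k\ge j$ to at most $\PP(H(j)\ge j)$. Now $H(j)$ is binomial with $\gamma\EE H(j)=\gamma m\,e^{-\gamma j}$, while $se^{-w}-w$ is strictly decreasing and vanishes at $w=W(s)$. Apply Chernoff's bound with $\gamma j\to W(s)\pm\eta$, assuming as we may that $\eta<W(s)$.
\end{Proof}

For $0<s\le e$, put
\[
\kappa(s)=\sqrt{\frac{1-W(s)}{1+W(s)}}.
\]
The next lemma is auxiliary. The value $e$ enters it through a recursion familiar from Karp and Sipser \cite{KS} and from games on Galton--Watson trees \cite{HM}.

\begin{Lemma}\label{kappa}
If $\gamma m\to s\in(0,e]$ and $N\ge0$ is fixed, then $\pi(m,N)\to\kappa(s)e^{-NW(s)}$. In particular, the probability that $G_m$ has a kernel tends to $\kappa(s)$.
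\end{Lemma}
\begin{Proof}
Write $\lambda=W(s)\le1$. Let $T,F$ be the least sets of vertices of $G_m$ such that $x\in T$ whenever $A(x)\subseteq F$, and $x\in F$ whenever $A(x)$ meets $T$. Let $U$ be the remaining vertices. The kernels of $G_m$ are exactly the sets $T\cup K$, with $K$ a kernel of $G_m[U]$.

(i) \emph{$|U|/n\to0$ in probability.} Up to any fixed depth, the vertices reachable from a given one form asymptotically a Galton--Watson tree with Poisson$(s)$ offspring. Put $g(t)=e^{-st}$, $a_0=0$ and $a_{j+1}=g(g(a_j))$. After $j$ rounds of the two rules, the root of this tree is in $T$ with probability $a_j$, and in $F$ with probability $1-g(a_j)$. Hence $\limsup\EE|U|/m\le g(a_j)-a_j$ for every $j$. The derivative of $g\circ g$ is $sve^{-v}$, where $v=sg(t)$. It is at most $s/e\le1$, and equals 1 at no more than one point. So $g\circ g$ has only one fixed point, that of $g$, and $g(a_j)-a_j\to0$.

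(ii) \emph{The law of $U$.} We have $U=D$ exactly when the following hold: the two rules decide all vertices of $G_m-D$; there is no edge, in either direction, between $D$ and the vertices so made true; and $G_m[D]$ has no sink. Let $b_0(m,k)\le b(m,k)$ be the probability that $G_m$ has $U=\emptyset$ and $|T|=k$. Then
\begin{equation}\label{eq:U}
\PP(|U|=j)=\binom mj(1-q^j)^j\sum_kb_0(m-j,k)q^{2kj}.
\end{equation}
Moreover, given $U$, the graph $G_m[U]$ is conditioned only on having no sink.

The probability of $U=\emptyset$ changes by $o(1)$ when $m$ decreases by one. Indeed, this event is unaffected by isolated vertices. If $I$ counts those of $G_m$, then by symmetry its probability in $G_{m-1}$ is $\EE(I\,\mathbf 1_{U=\emptyset})/\EE I$, and $I/\EE I\to1$ in $L^2$. Since $se^{-2\lambda}=\lambda e^{-\lambda}$, Fact \ref{size} and \eqref{eq:U} now give, for fixed $j$,
\begin{equation}\label{eq:Ulim}
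\PP(|U|=j)=\PP(U=\emptyset)\,\frac{j^j}{j!}(\lambda e^{-\lambda})^j+o(1).
\end{equation}
We use two standard exponential generating functions \cite[II.5]{FS}. At the point $\lambda e^{-\lambda}$, that of all maps of a finite set to itself has the value $1/(1-\lambda)$, and that of maps with only even cycles has the value $1/\sqrt{1-\lambda^2}$.

(iii) \emph{The case $N=0$, $s<e$.} Given $\eta>0$, Fact \ref{size} and \eqref{eq:U} give, for small $\eps$ and $j\le\eps n$,
\[
\PP(|U|=j)\le2\,(\gamma m\,e^{1-2\lambda+2\eta})^j.
\]
The base tends to $\lambda e^{1-\lambda+2\eta}$, which is less than 1 for small $\eta$. With (i), this shows that $|U|$ is bounded in probability. Summing \eqref{eq:Ulim} gives $\PP(U=\emptyset)\to1-\lambda$. Given $|U|=j$, the graph $G_m[U]$ is asymptotically that of a uniform random map, and the graph of a map has a kernel exactly when all its cycles are even. So $\pi(m,0)\to(1-\lambda)/\sqrt{1-\lambda^2}=\kappa(s)$.

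(iv) \emph{The case $N=0$, $s=e$.} The series $\sum_j j^je^{-j}/j!$ diverges, so \eqref{eq:Ulim} forces $\PP(U=\emptyset)\to0$, and then $|U|\to\infty$ in probability. Condition on $U$, with $|U|\to\infty$ and $|U|=o(n)$. The out-neighbourhoods in $G_m[U]$ are independent, and each is a uniform singleton with probability $1-o(1)$. By factorial moments, the numbers of cycles of length $i$ consisting of vertices of out-degree one tend to independent Poisson variables with means $1/i$. So whp there is such a cycle of odd length, and it excludes a kernel.

(v) \emph{General $N$.} Given $G_m$ with a kernel $K$, the probability that some kernel has no edge to $N$ new vertices lies between $q^{N|K|}$ and $q^{N(|K|-|U|)}$. By (i) and Fact \ref{size}, both bounds are $e^{-N\lambda}+o(1)$ outside an event of probability $o(1)$.
\end{Proof}

\section{Containment and explosion}\label{main}

We apply \eqref{eq:comp} twice, first to small and then to linear $N$. For small $N$, the cost of one paradoxical atom is measured by
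\[
\xi(s)=se^{-s-W(s)}=W(s)e^{-s}.
\]
Its logarithmic derivative is $1/(s(1+W(s)))-1$. So $\xi$ increases strictly from 0 up to the point $c_0$ given by
\[
c_0(1+W(c_0))=1,
\]
and then decreases strictly to 0.

\begin{Lemma}\label{small}
If $c\neq c_0$, there are $\eps>0$, $\rho<1$ and $C$ such that $\PP(|G^\bot|=N)\le C\rho^N$ for large $n$ and all $N\le\eps n$.
\end{Lemma}
\begin{Proof}
Choose a small $\eta>0$ with $\rho=e^{5\eta}\xi(c)/\xi(c_0)<1$. If $\eps$ is small enough, \eqref{eq:first} and Fact \ref{size} give, for $N\le\eps n$,
\[
R(n-N,N)\le\frac{n^N}{N!}\,e^{-\gamma(n-N)N}\bigl(e^{-(W(c)-\eta)N}+e^{-\delta n}\bigr)
\le\frac{2\,(e^{3\eta}\xi(c))^N}{\gamma^NN!}.
\]
Take $m=\lfloor c_0/\gamma\rfloor$. By Lemma \ref{kappa} and Fact \ref{size}, with probability at least $\kappa(c_0)/2$ the graph $G_m$ has a kernel $K$ with $\gamma|K|\le W(c_0)+\eta$. Hence, for all $N$,
\[
R(m,N)\ge\frac{m^N}{N!}\,e^{-c_0N}\,\frac{\kappa(c_0)}2\,e^{-(W(c_0)+\eta)N}
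\ge\frac{\kappa(c_0)\,(e^{-2\eta}\xi(c_0))^N}{2\,\gamma^NN!}.
\]
Apply \eqref{eq:comp}.
\end{Proof}

The possible linear size will be given by the following system, in which $s>0$ is a parameter:
\begin{equation}\label{eq:sys}
z=1-e^{-u},\qquad we^w=s(1-z)e^{-sz},\qquad u=sz+w(e^{sz}-1).
\end{equation}

\begin{Lemma}\label{root}
The system \eqref{eq:sys} has no solution with $u>0$ if $s\le c_0$, and exactly one if $s>c_0$. This solution satisfies
\begin{equation}\label{eq:stab}
s(1-z)(1+w)<1.
\end{equation}
\end{Lemma}
\begin{Proof}
Put $w(z)=W(s(1-z)e^{-sz})$. The solutions correspond to the zeros in $(0,1)$ of
\[
h_s(z)=\frac{-\log(1-z)}z-s-w(z)\,\frac{e^{sz}-1}z .
\]
At a zero, $s(1+w)\le-\log(1-z)/z<1/(1-z)$, which is \eqref{eq:stab}.

The first term of $h_s$ has positive derivative. The logarithmic derivative of $(e^{sz}-1)/z=\int_0^se^{tz}dt$ is at most $s$. So that of $w(z)(e^{sz}-1)/z$ is at most
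\[
s-\frac{s+1/(1-z)}{1+w},
\]
which is negative wherever \eqref{eq:stab} holds. At such points $h_s'>0$, and in particular $h_s$ has at most one zero.

We have $h_s(0+)=1-s(1+W(s))$ and $h_s(1-)=\infty$, so there is a zero if $s>c_0$. If $s\le c_0$, then \eqref{eq:stab} holds for all $z$, because $w(z)<W(s)$. Then $h_s$ increases strictly from a nonnegative value and has no zero.
\end{Proof}

For $s>c_0$, define $\beta(s)=u/s$ from this solution, and put $\beta(s)=0$ for $s\le c_0$. The system gives $sz\le u=sz+s(1-z)e^{-w}-w<s$. Since $z\ge u/(1+u)$, it follows that $1-1/s\le\beta(s)<1$. Also $\beta(s)\to0$ as $s\downarrow c_0$, since for each fixed $z$ we have $h_s(z)>0$ when $s$ is close to $c_0$.

\begin{Lemma}\label{large}
For all $c,\eps>0$ there is $\delta>0$ such that $\PP(|G^\bot|=N)\le e^{-\delta n}$ for large $n$ and all $N\ge\eps n$ with $|N/n-\beta(c)|\ge\eps$.
\end{Lemma}
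\begin{Proof}
By compactness, it suffices to show that $\limsup\gamma\log\PP(|G^\bot|=N)<0$ along any sequence with $\gamma N\to u\in(0,c]$ and $u\neq c\beta(c)$.

(i) \emph{An upper bound for $R$.} By \eqref{eq:first}, $R(m,N)\le\sum_{k+j=m}Q(N,k,j)$, where
\[
Q(N,k,j)=\frac{(N+k+j)!}{N!\,k!\,j!}\,q^{N(k+j)+k(k+N)}(1-q^k)^j.
\]
Stirling's formula gives $\gamma\log Q(N,k,j)=\Psi(\gamma N,\gamma k,\gamma j)+o(1)$, uniformly for $N,k,j=O(n)$. Here, with $s=u+w+v$,
\[
\Psi(u,w,v)=s\log s-u\log u-w\log w-v\log v-u(w+v)-w(w+u)+v\log(1-e^{-w}),
\]
and $0\log0=0$. This function is upper semicontinuous on $[0,\infty)^3$, with value $-\infty$ when $w=0<v$. Hence
\begin{equation}\label{eq:up}
\limsup\gamma\log R(n-N,N)\le\max_{w+v=c-u}\Psi(u,w,v).
\end{equation}

(ii) \emph{The unconstrained maximum.} Keep $u>0$ fixed and let $w,v\ge0$ vary freely. Nonnegativity of relative entropy gives
\[
(w+v)\log(w+v)-w\log w-v\log v-w^2+v\log(1-e^{-w})\le0.
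\]
Therefore $\Psi\le u\log(es/u)-u(s-u)$, which tends to $-\infty$ as $s\to\infty$. So $\Psi$ attains a maximum $\Psi^*$. It is not attained on the boundary: the derivative in $v$ is $+\infty$ when $v=0<w$, and the derivative in $w$ is $+\infty$ when $v=w=0$. Every maximizer thus satisfies
\[
v=se^{-u}(1-e^{-w}),\qquad \log(s/w)=2u+2w-\frac v{e^w-1}.
\]
Put $z=1-e^{-u}$. The first equation gives $v/(e^w-1)=se^{-u}-v$. The second then becomes $\log(s/w)=u+w+sz$, that is, $we^w=s(1-z)e^{-sz}$. Consequently $v=s(1-z)-we^{sz}$, and $u=s-w-v=sz+w(e^{sz}-1)$. So every maximizer solves \eqref{eq:sys}, with its own value of $s$.

Since $u\neq c\beta(c)$, Lemma \ref{root} shows that no maximizer has $s=c$. The right side of \eqref{eq:up} is therefore strictly less than $\Psi^*$.

(iii) \emph{A matching lower bound at a maximizer.} Take a maximizer $(w,v)$, and put $k=\lfloor w/\gamma\rfloor$, $j=\lfloor v/\gamma\rfloor$ and $m=k+j$. In $G_{N+m}$, with its partition $B,X$, call a set \emph{good} if it is a kernel of $G_{N+m}[X]$ with no edge to $B$. Let $Z$ count the good sets, and $Y$ the directed cycles within $X$. Choose a vertex on each of these cycles. A kernel is determined by its values at the chosen vertices, since the rest is acyclic. So $Z\le2^Y$. For a fixed $k$-set $T\subseteq X$, symmetry and Jensen's inequality give
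\[
\pi(m,N)\ge\binom mk\PP(T\text{ good})\,\EE(Z^{-1}\mid T\text{ good})
\ge b(m,k)q^{kN}\,2^{-\EE(Y\mid T\text{ good})}.
\]

Given that $T$ is good, distinct vertices still have independent out-neighbourhoods. There is no edge within $T$. An edge from $X$ into $X\setminus T$ has probability $p$, and an edge from $X\setminus T$ into $T$ has probability $p/(1-q^k)$. A cycle uses one outgoing edge at each of its vertices, so
\[
\EE(Y\mid T\text{ good})\le\sum_{i\ge1}\frac{\operatorname{tr}M_n^i}{i},\qquad
M_n=\begin{pmatrix}0&jp\\ \frac{kp}{1-q^k}&jp\end{pmatrix}\longrightarrow
\begin{pmatrix}0&v\\ \frac w{1-e^{-w}}&v\end{pmatrix}.
\]
The limit matrix has spectral radius less than 1, because by \eqref{eq:stab}
\[
v+\frac{vw}{1-e^{-w}}=s(1-z)(1-e^{-w}+w)<1.
\]
So the conditional mean of $Y$ is bounded, and $R(m,N)$ is at least a constant times $Q(N,k,j)$. Thus $\liminf\gamma\log R(m,N)\ge\Psi^*$. Together with \eqref{eq:up} and \eqref{eq:comp}, this proves the lemma.
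\end{Proof}

Only bounded sizes and sizes near $\beta(c)n$ remain, and we have to divide the probability between them. Let $t_N$ be the number of totally paradoxical digraphs on $\{1,\dots,N\}$ with exactly $N$ edges, with $t_0=1$. For $c>c_0$, let $\hat c$ be the unique number in $(0,c_0)$ with $\xi(\hat c)=\xi(c)$, and say that $G$ \emph{explodes} if $|G^\bot|\ge\beta(c)n/2$.

\begin{Theorem}\label{thm:main}
Fix $c>0$. Let $G$ be the random digraph on $n$ vertices with edge probability $c/n$, loops included.
\begin{enumerate}
\item If $c\le e$, then for each $N\ge0$
\begin{equation}\label{eq:law}
\PP(|G^\bot|=N)\longrightarrow\kappa(c)\,t_N\frac{\xi(c)^N}{N!},
\end{equation}
where the numbers $t_N$ are determined by
\begin{equation}\label{eq:gf}
\sum_{N\ge0}t_N\frac{\xi(s)^N}{N!}=\frac1{\kappa(s)}\qquad(0<s\le c_0).
\end{equation}
In particular, if $c\le c_0$, then $|G^\bot|$ converges in distribution to a finite random variable.
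\item If $c>c_0$, then $\beta(c)>0$, and for every $\eps>0$
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\PP\Bigl(|G^\bot|>M\ \text{ and }\ \bigl||G^\bot|/n-\beta(c)\bigr|>\eps\Bigr)=0.
\]
\item If $c_0<c\le e$, then $\PP(G\text{ explodes})\to1-\kappa(c)/\kappa(\hat c)>0$.
\item If $c>e$, then
\[
\liminf_{n\to\infty}\PP(G\text{ explodes})\ge1-\frac1{(1+W(c))\,\kappa(\hat c)}>\frac25,
\]
and the middle expression tends to 1 as $c\to\infty$.
\end{enumerate}
\end{Theorem}
\begin{Proof}
1. Every weak component of a totally paradoxical digraph contains a directed cycle, since an acyclic component has a kernel and so gives a nonempty autarky. Such a digraph therefore has at least as many edges as vertices, and $L_N=(t_N+o(1))p^N$ for fixed $N$. By Lemma \ref{comp}, for every $c$,
\begin{equation}\label{eq:fixed}
\PP(|G^\bot|=N)=t_N\frac{(ce^{-c})^N}{N!}\,\pi(n-N,N)+o(1).
\end{equation}
For $c\le e$, Lemma \ref{kappa} now gives \eqref{eq:law}. If $c<c_0$, Lemmas \ref{small} and \ref{large} show that $|G^\bot|$ is bounded in probability, so the limits in \eqref{eq:law} sum to 1. This is \eqref{eq:gf} for $s<c_0$. Monotone convergence extends it to $s=c_0$, so the limits sum to 1 there as well.

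2. Combine Lemmas \ref{small}, \ref{root} and \ref{large}.

3. By 2, the limiting probability of not exploding is the sum of the limits in \eqref{eq:law}. Since $\xi(c)=\xi(\hat c)$, this sum equals $\kappa(c)/\kappa(\hat c)$ by \eqref{eq:gf}. It is less than 1 because $\kappa$ is strictly decreasing.

4. Write $\lambda=W(c)>1$. Wang, Wen and Mu \cite[Theorem 1]{WWM} proved that the expected number of kernels, $\sum_kb(n,k)$, tends to $1/(1+\lambda)$.\footnote{They count answer sets of the program with a rule $x\leftarrow\mathit{not}\ y$ for each edge $x\to y$. These are the complements of kernels. In their notation, take $c_1=c_2=c$, so that $\alpha=e^\lambda$.} For fixed $N$, we have $b(n-N,k)/b(n,k)\to1$ whenever $\gamma k\to\lambda$, since then both $k/n$ and $q^k$ tend to $e^{-\lambda}$. So Fact \ref{size} and \eqref{eq:first} give
\[
\limsup\pi(n-N,N)\le e^{-\lambda N}/(1+\lambda).
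\]
Inserting this in \eqref{eq:fixed} and summing as in 3 yields the first inequality. Next, $W(\hat c)=\xi(c)e^{\hat c}\le e^{-e}e^{c_0}<0.14$, so $\kappa(\hat c)>5/6$. This gives the second inequality and the limit as $c\to\infty$.
\end{Proof}

\begin{Example}
Expanding \eqref{eq:gf} gives $t_1,t_2,t_3,t_4=1,3,24,289$. At $c=1$, where a statement negates one statement on average, the limiting probabilities are approximately $0.526$ for consistency, $0.215$ for a bounded paradox and $0.259$ for explosion. In the last case, about $61\%$ of all atoms are paradoxical. At $c=e$, the discourse explodes whp.
\end{Example}

\section{Clausal theories}\label{cnf}

Fix $k\ge3$ and $n$ atoms. A random clause consists of literals over $k$ distinct atoms and is chosen uniformly. A random $k$-CNF of density $r$ consists of $\lfloor rn\rfloor$ independent random clauses. Let $r_k\le2^k\log2$ be the infimum of the densities at which it is whp unsatisfiable. Put
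\[
f_r(y)=1-\exp\bigl(-\tfrac{kr}2\,y^{k-1}\bigr),
\]
and let $y_r$ be the largest fixed point of $f_r$ in $[0,1]$. Write $d(\Gamma)$ for the fraction of the $2n$ literals provable from $\Gamma$. We shall show that above $r_k$ this fraction is close to a fixed point of $f_r$, and then use monotonicity to decide which one.

It is convenient to let the clauses arrive in a Poisson process of rate $n$, with $\Gamma_t$ denoting those present at time $t$. Fix $r_k<r'<r''$. Let $\tau$ be uniform on $[r',r'']$, independently of the process, and write $\Gamma=\Gamma_\tau$. The starting point is the sparsity argument of \cite{CS}.

\begin{Fact}\label{seed}
There is $\eps_0>0$ such that whp $|\Gamma_{r'}^\bot|\ge\eps_0n$.
\end{Fact}
\begin{Proof}
Whp $\Gamma_{r'}$ has a minimal unsatisfiable subset $\Delta$. No autarky assigns an atom of $\Delta$, for otherwise it could be combined with a model of the clauses of $\Delta$ in which it assigns none. So all $v$ atoms of $\Delta$ are paradoxical. Each occurs in $\Delta$ with both signs, and hence $|\Delta|\ge2v/k$. The number of clauses over $v$ given atoms is Poisson with mean at most $r'n(v/n)^k$. For small $\eps_0$, the probability of such a $\Delta$ with $v\le\eps_0n$ is therefore at most
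\[
\sum_{1\le v\le\eps_0n}\Bigl(\frac{en}v\Bigr)^v\Bigl(\frac{ekr'}2\Bigl(\frac vn\Bigr)^{k-1}\Bigr)^{2v/k}
=\sum_{1\le v\le\eps_0n}\bigl(C(v/n)^{1-2/k}\bigr)^v=o(1),
\]
where $C$ depends only on $k$ and $r'$.
\end{Proof}

Paradoxical atoms can be resolved away, so a new clause now has a fixed positive chance of acting as a unit clause. This allows us to use the idea that pinning a few random variables removes correlations \cite{Mont}, in a form close to that used for sparse linear systems in \cite{Rank}.

\begin{Lemma}\label{pin}
Fix $j$, and let $\ell_1,\dots,\ell_j$ be uniform literals, independent of each other and of $(\tau,\Gamma)$.
\begin{enumerate}
\item Adding $\ell_1,\dots,\ell_j$ to $\Gamma$ as unit clauses increases $d$ by $o(1)$ in expectation.
\item Whp a single autarky of $\Gamma$ makes true all those $\ell_i$ for which $\Gamma\not\vdash\ovr{\ell_i}$.
\end{enumerate}
\end{Lemma}
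\begin{Proof}
1. Let $d_m$ be the expected value of $d$ for $m$ random clauses. It is nondecreasing and lies in $[0,1]$. The number of clauses arriving by time $\tau$ takes each value with probability at most $1/(n(r''-r'))$. Since $\sum_m(d_{m+j}-d_m)\le j$, adding $j$ random clauses to $\Gamma$ increases $d$ by $O(1/n)$ in expectation.

Generate these clauses by extending each $\ell_i$ with $k-1$ further literals. Given the $\ell_i$ and a $\Gamma$ with $|\Gamma^\bot|\ge\eps_0n$, all further literals are over $\Gamma^\bot$ with probability at least $(\eps_0/2)^{j(k-1)}$. In that case, the autarkies of the enlarged theory are exactly those of $\Gamma$ making no $\ell_i$ false. These are also the autarkies of $\Gamma$ with the units $\ell_i$ added, so by Fact \ref{aut}.2 the two theories prove the same literals. The claim follows using Fact \ref{seed}.

2. Let $E_i$ be the event that some autarky $\alpha'$ makes $\ell_1,\dots,\ell_{i-1}$ true and $\Gamma\not\vdash\ovr{\ell_i}$, but no autarky makes $\ell_1,\dots,\ell_i$ true. On $E_i$, the literal $\ovr{\ell_i}$ is provable from $\Gamma$ and the units $\ell_1,\dots,\ell_{i-1}$. For otherwise some autarky $\alpha$ makes $\ell_i$ true and none of $\ell_1,\dots,\ell_{i-1}$ false, and its extension by $\alpha'$ makes all of them true. By 1, $\PP(E_i)=o(1)$. The same holds for each of the finitely many subsequences of $\ell_1,\dots,\ell_j$, which gives the claim.
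\end{Proof}

\begin{Lemma}\label{cav}
We have
\[
\EE\bigl[(d(\Gamma)-f_\tau(d(\Gamma)))^2\bigr]=o(1)
\quad\text{and}\quad
\EE|\Gamma^\bot|/n=\EE\bigl[f_\tau(d(\Gamma))^2\bigr]+o(1).
\]
\end{Lemma}
\begin{Proof}
Fix an atom $x$, and remove the clauses containing it to obtain $\Gamma^-$. Given $\tau$, this theory is independent of the removed clauses. It has the law of $\Gamma$ conditioned on an event of probability $e^{-k\tau}\ge e^{-kr''}$, so Lemma \ref{pin} holds for $\Gamma^-$ too.

The removed clauses are of the forms $\{x\}\cup C_i$ and $\{\ovr x\}\cup D_i$. Given $\tau$, the numbers of the two kinds are independent Poisson variables with mean $k\tau/2$. The number of literals in the $C_i$ and $D_i$ is thus bounded in probability, and we can couple them whp with independent uniform literals.

Add all these literals to $\Gamma^-$ as units. An autarky of the result, with $x$ left unassigned, makes no literal of a removed clause false. It is therefore an autarky of $\Gamma$. By Fact \ref{aut}.2 and Lemma \ref{pin}.1,
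\begin{equation}\label{eq:close}
0\le d(\Gamma)-d(\Gamma^-)\to0\quad\text{in probability}.
\end{equation}

Some autarky of $\Gamma$ makes $x$ false exactly when some autarky of $\Gamma^-$ makes a literal true in each $C_i$. By Fact \ref{aut}.2 and Lemma \ref{pin}.2, outside an event of probability $o(1)$,
\[
\Gamma\vdash x\iff\text{for some $i$, we have $\Gamma^-\vdash\ovr\ell$ for all $\ell\in C_i$}.
\]
The same holds for $\ovr x$ and the $D_i$. For the coupled literals, and given $(\tau,\Gamma^-)$, the two conditions on the right are independent and each has probability $f_\tau(d(\Gamma^-))$. With \eqref{eq:close}, this proves the second claim.

For the first, put $\psi=d(\Gamma)-f_\tau(d(\Gamma))$. By \eqref{eq:close}, it differs from a bounded function of $(\tau,\Gamma^-)$ by $o(1)$ in probability. Symmetry among the literals now gives
\[
\EE[d(\Gamma)\psi]=\EE[\mathbf 1_{\Gamma\vdash x}\,\psi]=\EE[f_\tau(d(\Gamma))\psi]+o(1),
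\]
that is, $\EE\psi^2=o(1)$.
\end{Proof}

Pure literal elimination repeatedly makes true an unassigned literal whose complement occurs in no remaining clause, and deletes the clauses containing it. The atoms left unassigned form the \emph{core}. The assignment produced is an autarky, so the core contains all paradoxical atoms.

\begin{Theorem}\label{thm:cnf}
Fix $k\ge3$ and $r>r_k$, and let $\Phi$ be a random $k$-CNF of density $r$. Then $y_r>0$ and, in probability,
\[
d(\Phi)\to y_r,\qquad |\Phi^\bot|/n\to y_r^2 .
\]
Whp all but $o(n)$ atoms of the core are paradoxical, and all but $o(n)$ of the clauses left by pure literal elimination belong to the lean kernel.
\end{Theorem}
\begin{Proof}
We first treat $\Gamma_r$, choosing $r_k<r'<r<r''$. A positive $y$ is a fixed point of $f_t$ exactly when $y<1$ and $t=g(y)$, where
\[
g(y)=\frac{-2\log(1-y)}{k\,y^{k-1}}=\frac2k\sum_{i\ge1}\frac{y^{i-k+1}}i .
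\]
This function is strictly convex on $(0,1)$ and tends to infinity at both ends. For $t>\min g$, the number $y_t$ is thus the continuous inverse of its increasing branch.

The function $t\mapsto d(\Gamma_t)$ is nondecreasing. By Fact \ref{seed} and Lemma \ref{cav}, whp it is at least $\eps_0$ on $[r',r'']$ and satisfies
\[
\int_{r'}^{r''}\bigl(d(\Gamma_t)-f_t(d(\Gamma_t))\bigr)^2dt=o(1).
\]
By Helly's selection theorem, any sequence of functions with these properties has a subsequence converging pointwise. Its limit $D$ is nondecreasing and satisfies $g(D(t))=t$ for almost every $t$. If $t_1<t_2$ are two such points, then $D(t_1)\le D(t_2)$ and $g(D(t_1))<g(D(t_2))$. So $D(t_2)$ lies on the increasing branch of $g$. It follows that $\min g\le r'$ and that $D(t)=y_t$ almost everywhere. By monotonicity and continuity, $D(r)=y_r>0$. As this holds for every such limit, $d(\Gamma_r)\to y_r$ in probability, for every $r>r_k$.

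Lemma \ref{cav} now gives $\EE|\Gamma_\tau^\bot|/n\to\EE\,y_\tau^2$ for every interval $[r',r'']$ above $r_k$. Taking short intervals on either side of $r$ and using monotonicity, we obtain
\begin{equation}\label{eq:mean}
\EE|\Gamma_r^\bot|/n\to y_r^2.
\end{equation}

For the core we use the usual recursion, as in \cite{Molloy}. Call every literal $0$-alive. Call $\ell$ $(j+1)$-alive if it belongs to a clause whose other literals all have $j$-alive complements. Let $K_j$ be the set of atoms with both literals $j$-alive. By induction, $K_j$ contains the core. Membership in $K_j$ depends on a neighbourhood of bounded depth. The neighbourhoods of two given atoms are asymptotically independent trees, in which each literal belongs to a Poisson$(kr/2)$ number of further clauses. Hence $|K_j|/n$ tends in probability and in mean to the square of the $j$-th iterate of $f_r$ at 1. These iterates decrease to $y_r$. Since
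\[
\Gamma_r^\bot\subseteq\text{core}\subseteq K_j,
\]
\eqref{eq:mean} and Markov's inequality show that the sizes of both $\Gamma_r^\bot$ and the core, divided by $n$, tend to $y_r^2$ in probability.

Provable literals, paradoxical atoms and the core all grow with the set of clauses. For each $\eta>0$ we can couple $\Phi$ so that whp $\Gamma_{r-\eta}\subseteq\Phi\subseteq\Gamma_{r+\eta}$. The limits therefore transfer to $\Phi$, by continuity of $y_r$. Finally, the squares of the numbers of occurrences of the atoms have expected sum $O(n)$. By the Cauchy--Schwarz inequality, whp the $o(n)$ nonparadoxical atoms of the core occur in only $o(n)$ clauses.
\end{Proof}

Since $r_3\ge3.52$ \cite{KKL}, the theorem gives $y_r^2>0.98$ whenever it applies with $k=3$. Proofs of both literals of an atom yield a refutation, and all refutations of $\Phi$ whp have exponential length \cite{CS}. So resolution needs exponentially many steps to exhibit even one paradoxical atom, while pure literal elimination finds them all, with $o(n)$ false positives.

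\section{A remark on reference and relevance}\label{rem}

Walicki and Dyrkolbotn distinguish two ways in which statements can be connected \cite[Section 5]{WD}. A statement refers, directly or indirectly, to those it reaches by directed paths. It is potentially relevant to those in its component of the underlying undirected graph. Each relation has its own threshold in a random discourse. The underlying graph has asymptotic mean degree $2c$, so it acquires a giant component at $c=1/2$. Directed reachability remains small for all $c<1$, where whp every statement refers to only $O(\log n)$ others \cite{Karp}.

The threshold for explosion lies strictly between the two. For $1/2<c\le c_0$, a positive fraction of the statements are potentially relevant to each other, and yet the number of paradoxical ones is bounded in probability. In this range the semantics protects much more than a separation of unrelated components would. For $c_0<c<1$, whp no statement refers to more than logarithmically many others, and yet a positive fraction of the discourse is paradoxical with probability bounded away from zero. This is possible because paradox travels in both directions. By Fact \ref{dec}, it passes from a statement to everything it negates, and also back to any statement negating it which is not made false by some nonparadoxical truth.

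Two finer questions are not settled here. For discourses with $c>e$, Theorem \ref{thm:main} determines the size of an explosion but only bounds its probability. For clausal theories, Theorem \ref{thm:cnf} requires a fixed density above $r_k$. It leaves open whether almost the whole core becomes paradoxical already with the first clause that makes the theory inconsistent.

\begin{thebibliography}{99}\small

\bibitem{BLR} C.~Banderier, J.-M.~Le Bars and V.~Ravelomanana. Generating functions for kernels of digraphs. arXiv:math/0411138, 2004.

\bibitem{BGW} M.~Bezem, C.~Grabmayer and M.~Walicki. Expressive power of digraph solvability. \emph{Annals of Pure and Applied Logic} 163, 2012.

\bibitem{BBCKW} B.~Bollob\'as, C.~Borgs, J.~Chayes, J.~H.~Kim and D.~Wilson. The scaling window of the 2-SAT transition. \emph{Random Structures \& Algorithms} 18, 2001.

\bibitem{BFU} A.~Broder, A.~Frieze and E.~Upfal. On the satisfiability and maximum satisfiability of random 3-CNF formulas. In \emph{Proc.\ SODA}, 1993.

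\bibitem{CS} V.~Chv\'atal and E.~Szemer\'edi. Many hard examples for resolution. \emph{Journal of the ACM} 35, 1988.

\bibitem{Rank} A.~Coja-Oghlan, A.~Erg\"ur, P.~Gao, S.~Hetterich and M.~Rolvien. The rank of sparse random matrices. In \emph{Proc.\ SODA}, 2020.

\bibitem{CMS} A.~Coja-Oghlan, C.~Moore and V.~Sanwalani. Counting connected graphs and hypergraphs via the probabilistic method. \emph{Random Structures \& Algorithms} 31, 2007.

\bibitem{Cook} R.~Cook. Patterns of paradox. \emph{Journal of Symbolic Logic} 69, 2004.

\bibitem{Dovgal} S.~Dovgal. The birth of the contradictory component in random 2-SAT. arXiv:1904.10266, 2019.

\bibitem{Vega} W.~Fernandez de la Vega. Kernels in random graphs. \emph{Discrete Mathematics} 82, 1990.

\bibitem{FS} P.~Flajolet and R.~Sedgewick. \emph{Analytic Combinatorics}. Cambridge University Press, 2009.

\bibitem{HM} A.~Holroyd and J.~Martin. Galton--Watson games. \emph{Random Structures \& Algorithms} 59, 2021.

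\bibitem{IBP} G.~Istrate, S.~Boettcher and A.~Percus. Spines of random constraint satisfaction problems: definition and connection with computational complexity. arXiv:cs/0503082, 2005.

\bibitem{KKL} A.~Kaporis, L.~Kirousis and E.~Lalas. The probabilistic analysis of a greedy satisfiability algorithm. \emph{Random Structures \& Algorithms} 28, 2006.

\bibitem{Karp} R.~Karp. The transitive closure of a random digraph. \emph{Random Structures \& Algorithms} 1, 1990.

\bibitem{KS} R.~Karp and M.~Sipser. Maximum matchings in sparse random graphs. In \emph{Proc.\ FOCS}, 1981.

\bibitem{Kull} O.~Kullmann. Investigations on autark assignments. \emph{Discrete Applied Mathematics} 107, 2000.

\bibitem{Molloy} M.~Molloy. Cores in random hypergraphs and Boolean formulas. \emph{Random Structures \& Algorithms} 27, 2005.

\bibitem{MS} B.~Monien and E.~Speckenmeyer. Solving satisfiability in less than $2^n$ steps. \emph{Discrete Applied Mathematics} 10, 1985.

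\bibitem{Mont} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications} 19, 2008.

\bibitem{OC} N.~O'Connell. Some large deviation results for sparse random graphs. \emph{Probability Theory and Related Fields} 110, 1998.

\bibitem{Tom} I.~Tomescu. Almost all digraphs have a kernel. In \emph{Random Graphs '87}, Wiley, 1990.

\bibitem{WD} M.~Walicki and S.~Dyrkolbotn. Paraconsistency, resolution and relevance. arXiv:1906.03476, 2019.

\bibitem{WWM} K.~Wang, L.~Wen and K.~Mu. Random logic programs: linear model. \emph{Theory and Practice of Logic Programming} 15, 2015. arXiv:1406.6102.

\end{thebibliography}
\end{document}
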